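# Positive Semi-Definite Second-Order Subdifferentials and Piecewise Convexity of Definable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A function can have a positive semi-definite (PSD) limiting second-order subdifferential without being convex. We determine what the PSD property does mean for a function $\varphi=f+\delta_C$ on $\mathbb R^n$ whose data are semialgebraic or, more generally, definable in an o-minimal structure. Let $C$ be closed and $f$ continuous, and suppose that $f$ is locally Lipschitz or that $C$ is the closure of its interior. Then the PSD property holds if and only if the resolvent $(I+\partial\varphi)^{-1}$ is inner semicontinuous and $C$ is a finite union of non-overlapping closed convex sets on each of which $f$ is convex. If $f$ is locally Lipschitz and $C$ is the closure of a connected open set, the PSD property is equivalent to the convexity of $\varphi$. For any proper lower semicontinuous definable function, the Fréchet second-order subdifferential is PSD exactly when every Fréchet stationary point of every linear perturbation is a local minimizer. No weak convexity, prox-regularity or Clarke regularity is assumed.

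**Keywords** Convexity · Piecewise convexity · Positive semi-definite property · Second-order subdifferential · O-minimal structure

**Mathematics Subject Classifications** 49J52 · 49J53 · 26B25 · 03C64

## 1 Introduction

The Hessian test for convexity has a natural nonsmooth counterpart, in which the Hessian is replaced by a coderivative of the subdifferential mapping. Chieu, Chuong, Yao and Yen [3] asked how much this test can detect. They showed that the Fréchet and limiting second-order subdifferentials of a convex function are positive semi-definite (PSD), and they proved converses for several classes of functions. They also found nonconvex functions that pass the test, and asked what happens for locally Lipschitz and for continuous functions.

Converses are now known for $C^1$ functions [4], piecewise $C^2$ functions [7], lower-$C^2$ functions [5] and extended-real-valued weakly convex functions [13]; the last paper also surveys further results. Local versions for prox-regular functions appear in [9, 10]. The converse fails for general locally Lipschitz functions [4, 14]. Phat and Rockafellar [14] therefore characterize convex functions and locally convex sets by other second-order objects.

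Each of these converses starts from some smoothness or regularity of the function. They leave open what the PSD property says when no such regularity is available, as for a sparsity constraint, which passes the test. *If the test does not force convexity, what does it force?*

We answer this question for definable functions, a class that contains all semialgebraic ones. Let $\varphi=f+\delta_C$, where $C$ is closed and definable and $f$ is continuous and definable. Suppose that $f$ is locally Lipschitz or that $C$ is the closure of its interior. Our main result, Theorem 4.7, shows that the limiting PSD property splits the minimization of $\varphi$ into *finitely many convex programs*. Together with the persistence of stationary points under perturbation, this splitting characterizes the property. When $C=\mathbb R^n$ the pieces are polyhedra. Thus, for definable functions, Question 3 of [3] has an affirmative answer up to a finite polyhedral subdivision.

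If $f$ is locally Lipschitz and $C$ is the closure of a connected open set, one piece suffices and the test characterizes convexity (Theorem 4.9). Nothing is assumed about the boundary of $C$ beyond definability. The Fréchet test is weaker. For proper lower semicontinuous definable functions, it says exactly that the Fréchet stationary points of all linear perturbations are local minimizers (Theorem 3.3).

The main step is to prove that the places where convexity fails are flat. We transfer the PSD property to the singular subdifferential, and show that a curved set of such places would force the function to be convex near one of them.

Section 2 collects definitions and facts about definable sets. Sections 3 and 4 treat the Fréchet and the limiting condition. Section 5 concerns strong convexity, and Section 6 lists open questions.

## 2 Basic Definitions

We follow [11, 16]. The open ball is denoted by $B(x,r)$, and $\operatorname{cl}$, $\operatorname{bd}$, $\operatorname{ri}$, $\operatorname{co}$ stand for closure, boundary, relative interior and convex hull. Let $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous (l.s.c.).

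**Definition 2.1** For $x\in\operatorname{dom}\varphi$, the *Fréchet subdifferential* $\widehat\partial\varphi(x)$ consists of all $y$ with
$$\varphi(x')\ge\varphi(x)+\langle y,x'-x\rangle+o(\|x'-x\|).$$
Consider sequences $x_j\to x$ with $\varphi(x_j)\to\varphi(x)$ and $y_j\in\widehat\partial\varphi(x_j)$. The limits of $y_j$ form the *limiting subdifferential* $\partial\varphi(x)$. The limits of $\lambda_jy_j$ with $\lambda_j\downarrow0$ form the *singular subdifferential* $\partial^\infty\varphi(x)$. The Fréchet and limiting subdifferentials of an indicator function $\delta_H$ are the normal cones $\widehat N(\cdot;H)$ and $N(\cdot;H)$.

**Definition 2.2** The *Fréchet* and *limiting second-order subdifferentials* are
$$\widehat\partial^2\varphi(x,y)(u)=\{z\mid(z,-u)\in\widehat N((x,y);\operatorname{gph}\widehat\partial\varphi)\},$$
$$\partial^2\varphi(x,y)(u)=\{z\mid(z,-u)\in N((x,y);\operatorname{gph}\partial\varphi)\}.$$

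We study conditions (3.2) and (3.1) of [3]:

- **(F)** $\langle z,u\rangle\ge0$ whenever $(x,y)\in\operatorname{gph}\widehat\partial\varphi$ and $z\in\widehat\partial^2\varphi(x,y)(u)$.
- **(L)** $\langle z,u\rangle\ge0$ whenever $(x,y)\in\operatorname{gph}\partial\varphi$ and $z\in\partial^2\varphi(x,y)(u)$.

Call a set $H\subset\mathbb R^n\times\mathbb R^n$ *positive* if $\langle a,b\rangle\le0$ for all $\xi\in H$ and $(a,b)\in\widehat N(\xi;H)$. Condition (F) says that $\operatorname{gph}\widehat\partial\varphi$ is positive. Since limiting normals are limits of Fréchet normals, (L) says that $\operatorname{gph}\partial\varphi$ is positive. Both conditions are preserved by invertible affine changes of variables, by adding affine functions, and by multiplying $\varphi$ by a positive number.

The set of stationary points of $\varphi+\frac12\|\cdot-p\|^2$ is
$$J(p)=\{x\mid p-x\in\partial\varphi(x)\}.$$
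We compare (F) and (L) with two properties that involve no second derivatives.

- **(M)** If $y\in\widehat\partial\varphi(x)$, then $x$ is a local minimizer of $\varphi-\langle y,\cdot\rangle$.
- **(P)** $J$ is inner semicontinuous: if $x\in J(p)$, then $\operatorname{dist}(x,J(p'))\to0$ as $p'\to p$.

Throughout, *definable* refers to a fixed o-minimal expansion of the real field. The reader may take it to mean semialgebraic. Sets described by first-order formulas in definable data, such as the graphs above, are definable. We use the following facts; see [17, 18] for (D1)–(D3).

**(D1)** Definable choice and curve selection hold. Definable functions of one variable are piecewise $C^1$ and piecewise monotone. Suppose that a definable set $X\subset\mathbb R\times\mathbb R^m$ has finite fibres over $\mathbb R$. Then, after removing finitely many points of $\mathbb R$, the part of $X$ over each remaining interval is a finite disjoint union of graphs of definable $C^1$ maps. In particular, continuous selections of $X$ over an interval are definable.

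**(D2)** A nonempty definable set $X$ has finitely many components, all definable, and $\dim(\operatorname{cl}X\setminus X)<\dim X$. A definable function on $X$ is continuous on a dense relatively open subset. For a definable map on $X$, the finite fibres have bounded cardinality, and the points whose fibres have dimension at least $j$ form a set of dimension at most $\dim X-j$.

**(D3)** A definable set has a finite definable $C^2$ Whitney stratification compatible with any finitely many definable subsets.

**(D4)** ([2, Proposition 4 and Lemma 8]) If $\varphi$ is l.s.c. and definable, then $\operatorname{dom}\varphi$ is a finite union of definable $C^1$ manifolds $M$ on which $\varphi$ is $C^1$ and
$$\partial\varphi(x)\subset\nabla_M\varphi(x)+(T_xM)^\perp,\qquad\partial^\infty\varphi(x)\subset(T_xM)^\perp\qquad(x\in M).$$
Hence $\operatorname{gph}\partial\varphi$ and $\operatorname{gph}\partial^\infty\varphi$ have dimension at most $n$. Moreover, along a definable curve $(x(t),y(t))$ in $\operatorname{gph}\partial\varphi$,
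$$\tfrac{d}{dt}\varphi(x(t))=\langle y(t),\dot x(t)\rangle\quad\text{for all but finitely many }t.\tag{2.1}$$

## 3 The Fréchet Second-Order Condition

Two lemmas relate positivity to tangent vectors.

**Lemma 3.1** *Let $H$ be definable and positive, with $\dim H\le n$. Along any definable curve $(x(t),y(t))$ in $\operatorname{cl}H$, one has $\langle\dot x,\dot y\rangle\ge0$ for all but finitely many $t$.*

*Proof* Take a Whitney stratification of $\operatorname{cl}H$ compatible with $H$, and put $q(a,b)=\langle a,b\rangle$. A stratum that is open in $\operatorname{cl}H$ lies in $H$. Let $T$ be one of its tangent spaces. Then $q\le0$ on $T^\perp$, and $\dim T^\perp\ge n$.

Suppose that $(a,b)\in T$ and $q(a,b)<0$. The vector $(b,a)$ is $q$-orthogonal to $T^\perp$ and does not belong to $T^\perp$. Hence $q\le0$ on $T^\perp+\mathbb R(b,a)$, which has dimension at least $n+1$. This subspace contains a nonzero vector $(v,v)$, a contradiction. Thus $q\ge0$ on $T$.

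Every stratum lies in the closure of an open one, so Whitney's condition (a) gives $q\ge0$ on the tangent spaces of all strata. A definable curve is tangent to the stratum containing it, except at finitely many parameters. □

**Lemma 3.2** *Let $\xi\in H$. Suppose that for every $v\in\mathbb R^n$ the contingent cone to $H$ at $\xi$ contains a vector $(a,b)$ with $a+b=v$ and $\langle a,b\rangle\ge0$. Then $\langle a',b'\rangle\le0$ for all $(a',b')\in\widehat N(\xi;H)$.*

*Proof* Take $v=a'+b'$. Since $\|a-b\|\le\|v\|$,
$$0\ge2\langle a',a\rangle+2\langle b',b\rangle=\|v\|^2+\langle a'-b',a-b\rangle\ge\|v\|^2-\|a'-b'\|\,\|v\|.$$
So $\|a'+b'\|\le\|a'-b'\|$, which is the assertion. □

**Theorem 3.3** *A proper l.s.c. definable function satisfies* (F) *if and only if it satisfies* (M).

*Proof* For either direction we may normalize the pair $(x,y)\in\operatorname{gph}\widehat\partial\varphi$ under consideration to $(0,0)$, with $\varphi(0)=0$.

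Assume (M), so that $\varphi\ge0$ on a closed ball around $0$. Given $v$, choose definably a minimizer $x(t)$ of $\varphi+\frac12\|\cdot-tv\|^2$ on this ball. Comparison with $0$ gives
$$\|x(t)\|\le2t\|v\|,\qquad0\le\varphi(x(t))\le\tfrac12t^2\|v\|^2.$$
For small $t>0$ we have $y(t):=tv-x(t)\in\widehat\partial\varphi(x(t))$. By (D1), $x(t)/t$ and $\dot x(t)$ have a common limit $a$ as $t\downarrow0$, and $y(t)/t\to b:=v-a$. Integrating (2.1) gives $\varphi(x(t))=\frac12t^2\langle a,b\rangle+o(t^2)$. Hence $\langle a,b\rangle\ge0$, and Lemma 3.2 yields (F).

Now assume (F), and suppose that $0$ is not a local minimizer. Given $\varepsilon>0$, choose $R\in(0,\varepsilon)$ such that $\varphi(x)\ge-\varepsilon\|x\|$ for $\|x\|\le R$. Choose $x_1$ and $\eta\in(0,\varepsilon)$ with $\|x_1\|<R/2$ and $\varphi(x_1)+\eta\|x_1\|<0$. Put
$$\omega(r)=\eta r+\frac{4\varepsilon}{R}\max\{r-R/2,0\}^2.$$
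The minimum of $\varphi+\omega(\|\cdot\|)$ over $\|x\|\le R$ is negative, so it is attained at a point with $0<\|x\|<R$. There $-\sigma x/\|x\|\in\widehat\partial\varphi(x)$, with $\sigma=\omega'(\|x\|)\in(0,5\varepsilon)$.

Since $\varepsilon$ is arbitrary, curve selection gives a definable curve $x(t)=r(t)e(t)$, $y(t)=-\sigma(t)e(t)$ in $\operatorname{gph}\widehat\partial\varphi$. Here $\|e(t)\|=1$, and the positive functions $r,\sigma$ tend to $0$ as $t\downarrow0$. For small $t$ both have positive derivatives, so
$$\langle\dot x,\dot y\rangle=-\dot r\dot\sigma-r\sigma\|\dot e\|^2<0.$$
This contradicts Lemma 3.1 and (D4). □

**Remark 3.4** Every piecewise linear function satisfies (M). This explains why the Fréchet test misses the nonconvexity in [3, Example 4.5]. The PSD property at local minimizers of $C^1$ functions with calm gradient is studied in [6]. Curve selection in subdifferential graphs is used in [8] to study quadratic growth.

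## 4 The Limiting Second-Order Condition

### 4.1 Functions with Closed Subdifferential Graph

Let $H\subset\mathbb R^n\times\mathbb R^n$. The *fibre* of $H$ over $p$ is $\{(x,y)\in H\mid x+y=p\}$. A *lift* of $(x,y)\in H$ over $p$ is a point $(x',y')$ of this fibre with $\langle x'-x,y'-y\rangle\ge0$. A lift satisfies
$$\|x'-x\|^2+\|y'-y\|^2\le\|p-x-y\|^2.\tag{4.1}$$

Part (i) below is a global form of the coderivative criterion for Lipschitz behavior [11, 16]. It is written in the Minty coordinates that underlie [15, Theorem 2.1]. Part (iii) is a variant of the finiteness of fibres of open definable maps, used for prox-regular functions in [12].

**Lemma 4.1** *Let $H$ be closed.*

(i) *$H$ is positive if and only if every point of $H$ has a lift over every $p\in\mathbb R^n$.*

(ii) *Let $H$ be positive, $(x_0,y_0)\in H$ and $v\in\mathbb R^n$. There is a Lipschitz path $(x_t,y_t)$ in $H$, $0\le t\le1$, that starts at $(x_0,y_0)$ and satisfies*
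$$x_t+y_t=x_0+y_0+tv,\qquad\langle x_t-x_s,y_t-y_s\rangle\ge0\quad\text{for all }s,t.$$

(iii) *If $H$ is positive and definable, with $\dim H\le n$, then all its fibres are finite.*

*Proof* (i) Let $H$ be positive, $(x,y)\in H$ and $\varepsilon>0$. The coercive function
$$\|x'+y'-p\|+\sqrt{\varepsilon^2+\|(x'-y')-(x-y)\|^2}$$
attains its minimum over $(x',y')\in H$. Suppose that $x'+y'\ne p$ at a minimizer. The gradient there has the form $(\alpha+\beta,\alpha-\beta)$ with $\|\alpha\|=1>\|\beta\|$. Its negative is a Fréchet normal that violates positivity.

Hence $x'+y'=p$, and comparison with $(x,y)$ gives
$$\|(x'-y')-(x-y)\|\le\|p-x-y\|+\varepsilon.$$
A cluster point as $\varepsilon\downarrow0$ is a lift. The converse follows from (4.1) and Lemma 3.2.

(ii) Lift successively over the points $x_0+y_0+jv/k$, $j=1,\dots,k$, and interpolate linearly. The resulting function $x_t-y_t$ is Lipschitz with constant $\|v\|$. Let $k\to\infty$ and use the Arzelà–Ascoli theorem.

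(iii) By (D2), there is $N$ such that the fibres over a dense set of points have at most $N$ elements. By (4.1), any $N+1$ distinct points of a fibre have distinct lifts over all nearby points. So every fibre has at most $N$ elements. □

**Theorem 4.2** *Let $\varphi$ be proper, l.s.c. and definable, and let $\operatorname{gph}\partial\varphi$ be closed. Then* (L) *holds if and only if* (M) *and* (P) *hold.*

*Proof* Condition (L) implies (P) by Lemma 4.1(i). It also implies (F), and hence (M), because $\operatorname{gph}\widehat\partial\varphi$ is dense in $\operatorname{gph}\partial\varphi$.

Conversely, assume (M) and (P), and fix $(x,y)\in\operatorname{gph}\partial\varphi$ and $v$. By (P) and definable choice, there is a definable curve $(x(t),y(t))$ in $\operatorname{gph}\partial\varphi$ with $x(t)+y(t)=x+y+tv$ that tends to $(x,y)$ as $t\downarrow0$. Theorem 3.3 and Lemma 3.1 give $\langle\dot x,\dot y\rangle\ge0$ for small $t$. Since $\dot x+\dot y=v$, the velocity is bounded. It therefore converges to a tangent vector of the kind required in Lemma 3.2. □

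### 4.2 Convexity Along Segments

In Sections 4.2–4.4 we consider
$$\varphi=f+\delta_C,\quad C\ne\emptyset\text{ closed and definable},\quad f:\mathbb R^n\to\mathbb R\text{ continuous and definable}.\tag{4.2}$$
Then $G=\operatorname{gph}\partial\varphi$ and $G^\infty=\operatorname{gph}\partial^\infty\varphi$ are closed, and $\operatorname{dom}\partial\varphi$ is dense in $C$. If $f$ is locally Lipschitz, then $\partial^\infty\varphi(x)=N(x;C)$ for $x\in C$ [11, Proposition 1.107].

Assume (L) for the rest of this subsection. The sets $G_\lambda=\{(x,\lambda y)\mid(x,y)\in G\}$, $\lambda>0$, are positive, and $G^\infty$ is their upper limit as $\lambda\downarrow0$. By (4.1), the existence of lifts passes to this limit. So $G^\infty$ is positive. By (D4) and Lemma 4.1(iii), all these sets have finite fibres.

For $\xi=(x,w)\in G^\infty$, let $\rho(\xi)$ be the largest number in $(0,1]$ such that no other point $(x',w')$ of the fibre through $\xi$ has $\|x'-x\|<\rho(\xi)$. The function $\rho$ is definable. For $(x,w),(x',w')\in G^\infty$,
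$$2\|x'-x\|+\|w'-w\|<\rho(x,w)\ \Longrightarrow\ \langle x'-x,w'-w\rangle\ge0.\tag{4.3}$$
Indeed, by (4.1), a lift of $(x',w')$ over $x+w$ must be $(x,w)$.

We say that a point $m$ *sees* a set $V$ if, for each $x\in C\cap V$, the segment $[x,m]$ lies in $C$ and $f$ is convex on it. Let $\Sigma$ be the set of $x\in C$ such that $\varphi$ is convex on no ball centered at $x$. This set is closed and definable.

**Lemma 4.3** *Let $\bar x\in C$ and $m\in B(\bar x,R)$. Suppose that $m-z\notin\partial^\infty\varphi(z)$ for all $z\in C\cap B(\bar x,3R)$ with $z\ne m$. Then $m$ sees $B(\bar x,R)$.*

*Proof* By density and continuity, it suffices to treat $x\in B(\bar x,R)\cap\operatorname{dom}\partial\varphi$. Subtracting a linear function, which leaves $G^\infty$ unchanged, we may assume that $0\in\partial\varphi(x)$. Put $v=m-x$ and $p_t=x+tv$.

Lemma 4.1(ii), applied to $G_\lambda$, gives a path $(x_t^\lambda,y_t^\lambda)$ in $G$ that starts at $(x,0)$ and satisfies $x_t^\lambda+\lambda y_t^\lambda=p_t$. For fixed $\lambda$ this path is definable by (D1). The inequality in Lemma 4.1(ii) yields
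$$\|x_t^\lambda-x_s^\lambda\|\le|t-s|\,\|v\|,\qquad(t-s)\langle y_t^\lambda-y_s^\lambda,v\rangle\ge0.\tag{4.4}$$
Consider the continuous function
$$e_\lambda(t)=f(x_t^\lambda)+\frac1{2\lambda}\|p_t-x_t^\lambda\|^2.$$
By (2.1), its derivative is $\langle y_t^\lambda,v\rangle$ except at finitely many points. So $e_\lambda$ is convex by (4.4).

Any cluster point $z$ of $x_1^\lambda$ as $\lambda\downarrow0$ lies in $C\cap B(\bar x,3R)$ and satisfies $m-z\in\partial^\infty\varphi(z)$. Thus $x_1^\lambda\to m$. The first inequality in (4.4) and the strict convexity of the norm now force $x_t^\lambda\to p_t$ for each $t$. In particular, $[x,m]\subset C$.

It remains to show that $e_\lambda(t)\to f(p_t)$. Fix $t$. For small $\lambda$, the solutions $z$ of $(p_t-z)/\lambda\in\partial\varphi(z)$ form finitely many definable $C^1$ curves $z(\lambda)$. Each curve either converges to $p_t$ as $\lambda\downarrow0$ or stays away from it. So, for small $\lambda$, the point $x_t^\lambda$ lies on a curve of the first kind.

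For such a curve, $h(\lambda)=\frac12\|z(\lambda)-p_t\|^2$ is nondecreasing near $0$, and (2.1) gives $\frac d{d\lambda}f(z(\lambda))=-h'(\lambda)/\lambda$. Hence
$$0\le\frac{h(\lambda)}\lambda\le\int_0^\lambda\frac{h'(\mu)}\mu\,d\mu=f(p_t)-f(z(\lambda))\longrightarrow0.$$
Thus $t\mapsto f(p_t)$ is a pointwise limit of convex functions. □

**Lemma 4.4** *Each definable set $M\subset C$ has a dense, relatively open, definable subset $M^\circ$ with the following property. For every $\bar x\in M^\circ$ there is an open ball $V$ centered at $\bar x$ such that all points of $\operatorname{co}(M\cap V)$ see $V$. In particular, $\Sigma$ is nowhere dense in $C$.*

*Proof* Let $M^\circ$ consist of the points near which $\rho(\cdot,0)$ is bounded away from zero on $M$. It is dense by (D2). For $\bar x\in M^\circ$, choose $U=B(\bar x,3R)$ so that $\rho(m,0)>12R$ for $m\in M\cap U$.

Since $\partial^\infty\varphi(z)$ is a cone, (4.3) gives
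$$\langle w,z-m\rangle\ge0\quad\text{for }z\in C\cap U,\ w\in\partial^\infty\varphi(z),\ m\in M\cap U.$$
This inequality extends to all $m\in\operatorname{co}(M\cap U)$. For such $m$, the inclusion $m-z\in\partial^\infty\varphi(z)$ forces $z=m$. Apply Lemma 4.3 with $V=B(\bar x,R)$. The last assertion is the case $M=C$. □

**Lemma 4.5** *Let $V$ be an open neighborhood of $\bar x\in C$, and let $A$ be an affine subspace containing $C\cap V$. If all points of a nonempty relatively open set $O\subset A$ see $V$, then $\bar x\notin\Sigma$.*

*Proof* We may assume that $\bar x=0$, that $O$ is convex, and that $k=\dim A\ge1$. Choose a basis $e_1,\dots,e_k$ of $A$ inside $O$. After a linear change of variables it is orthonormal. Put $\Delta=\operatorname{co}\{e_1,\dots,e_k\}$. Choose $U=B(0,r)\subset V$ with $2r\sqrt k<1$ and $\Delta+(U\cap A)\subset O$.

By Lemma 4.3, it suffices to rule out distinct points $m,z\in C\cap U$ with $w:=m-z\in\partial^\infty\varphi(z)$. Suppose that they exist, and write $w=\lim\lambda_jy_j$ with $y_j\in\widehat\partial\varphi(z_j)$, $z_j\to z$ and $\lambda_j\downarrow0$.

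Let $d$ be a vector such that, for large $j$, the segment $[z_j,z_j+d]$ lies in $C$ and $f$ is convex on it. Then $\langle y_j,d\rangle\le f(z_j+d)-f(z_j)$, and therefore
$$\langle w,d\rangle\le0.\tag{4.5}$$
This applies to $d=e_i$, because $z_j+e_i\in O$. Since $w\in A$, we obtain $w=-sd_0$ with $d_0\in\Delta$ and $0<s<1$.

Now $z=(1-s)m+s(m+d_0)$ belongs to $(1-s)m+sO$. This set is contained in $C$ and is relatively open in $A$. So there is $\eta>0$ with $z_j-\eta d_0\in C\cap V$ for large $j$. As $z_j+d_0\in O$, the segment $[z_j-\eta d_0,z_j+d_0]$ lies in $C$ and $f$ is convex on it. Thus (4.5) also applies to $d=-\eta d_0$. It gives $s\eta\|d_0\|^2\le0$, a contradiction. □

### 4.3 Piecewise Convex Functions

We now add the following hypothesis:

- **(H)** $f$ is locally Lipschitz, or $C=\operatorname{cl}(\operatorname{int}C)$.

For an affine subspace $A$, let $E_A$ be the set of points of $A$ near which $C$ coincides with $A$. The next result is the flatness statement announced in the introduction.

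**Proposition 4.6** *Assume (4.2),* (H) *and* (L). *For every affine subspace $A$, the set $\Sigma\cap\operatorname{cl}E_A$ is contained in finitely many proper affine subspaces of $A$.*

*Proof* Suppose not.

*Step 1: a subset that spans $A$ everywhere.* Among the definable subsets of $\Sigma\cap\operatorname{cl}E_A$ that cannot be covered in this way, choose one, $X$, of least dimension. For $x\in X$, let $A_x$ be the affine hull of $X\cap B(x,\varepsilon)$ for all sufficiently small $\varepsilon$.

We have $A_{x'}\subset A_x$ for $x'\in X$ near $x$. Thus $A_x$ is locally constant near any point where its dimension is locally minimal. The definable set $X_0$ of points near which $A_x$ is constant is therefore open and dense in $X$.

By (D2) and minimality, $X\setminus X_0$ is covered by finitely many proper affine subspaces of $A$. Hence $A_x=A$ on one of the finitely many components $M$ of $X_0$. Every nonempty relatively open subset of $M$ has affine hull $A$.

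Choose $\bar x\in M^\circ$ and $V$ as in Lemma 4.4. The set $\operatorname{ri}\operatorname{co}(M\cap V)$ is nonempty and open in $A$, and its points see $V$. If we prove that $C\cap V\subset A$, then Lemma 4.5 contradicts $\bar x\in\Sigma$.

*Step 2: $C\cap V\subset A$.* We may assume that $A\ne\mathbb R^n$. Since $E_A\ne\emptyset$, the second alternative in (H) fails. So $f$ is locally Lipschitz and $G^\infty=\operatorname{gph}N(\cdot;C)$. Let $A^\perp$ be the orthogonal complement of the direction space of $A$. Then $E_A\times A^\perp\subset G^\infty$, and so $M\times A^\perp\subset G^\infty$.

Take a point $(m_0,w_0)\in(M\cap V)\times A^\perp$ near which $\rho$ is bounded away from zero on $M\times A^\perp$. By (D2), such points are dense in $(M\cap V)\times A^\perp$. By (4.3), there is a neighborhood $W=B(m_0,\eta)\times B(w_0,\eta)$, with $B(m_0,\eta)\subset V$, such that
$$\langle x'-m,w'-w\rangle\ge0\tag{4.6}$$
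for $(x',w')\in G^\infty\cap W$ and $(m,w)\in(M\times A^\perp)\cap W$.

The left side of (4.6) is affine in $m$. So (4.6) remains true for $m$ in
$$O=\operatorname{ri}\operatorname{co}(M\cap B(m_0,\eta)),$$
which is nonempty and open in $A$. The set $P=O+(A^\perp\cap B(w_0,\eta))$ is open in $\mathbb R^n$. If $(x',w')\in G^\infty\cap W$ and $x'+w'=m+w$, with $m\in O$ and $w\in A^\perp\cap B(w_0,\eta)$, then (4.6) reads $-\|x'-m\|^2\ge0$. Therefore
$$(x',w')\in G^\infty\cap W,\quad x'+w'=m+w\in P\ \Longrightarrow\ (x',w')=(m,w).\tag{4.7}$$

Fix $c\in O$. A lift of $(m_0,w_0)$ over $c+w_0$ lies in $W$ by (4.1), so it equals $(c,w_0)$. Hence there are $x_j\to c$ and $w_j\to w_0$ with $w_j\in\widehat N(x_j;C)$. For large $j$, (4.7) gives $x_j\in O$, so $x_j$ sees $V$.

For $b\in C\cap V$ we thus have $[x_j,b]\subset C$, whence $\langle w_j,b-x_j\rangle\le0$. In the limit,
$$\langle w_0,b-\bar x\rangle=\langle w_0,b-c\rangle\le0.$$
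The admissible vectors $w_0$ are dense in $A^\perp$. So $b\in A$. □

We can now prove the main theorem.

**Theorem 4.7** *Let $\varphi=f+\delta_C$ satisfy (4.2) and* (H). *The following are equivalent:*

(a) *The limiting second-order subdifferential is PSD, that is,* (L) *holds.*

(b) *Properties* (M) *and* (P) *hold.*

(c) *Property* (P) *holds, and $C=C_1\cup\dots\cup C_k$ for finitely many closed convex sets $C_i$ on each of which $f$ is convex.*

*In this case the sets $C_i$ can be chosen definable and non-overlapping, in the sense that $C_j\cap\operatorname{ri}C_i=\emptyset$ for $j\ne i$. If $C=\mathbb R^n$, they can be chosen to be the closed cells of a finite hyperplane arrangement.*

*Proof* Theorem 4.2 shows that (a) and (b) are equivalent.

Assume (c), and let $y\in\widehat\partial\varphi(x)$. Then $y$ is a subgradient of the convex function $f+\delta_{C_i}$ at $x$ whenever $x\in C_i$. These sets $C_i$ cover a neighborhood of $x$ in $C$. So (M) holds, and (b) follows.

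Assume (a). Property (P) is already known. Since $\Sigma$ is nowhere dense in $C$, and a convex set lies in the closure of its relative interior, the definable set $\bigcup_AE_A$ is dense in $C$. The sets $E_A$ are pairwise disjoint and open in $C$. By (D2), only finitely many of them are nonempty.

For each such $A$, Proposition 4.6 provides finitely many hyperplanes of $A$ that cover $\Sigma\cap\operatorname{cl}E_A$. Let $Q$ be a component of their complement in $A$, and let $X$ be a component of $Q\cap\operatorname{cl}E_A$. There are finitely many sets $X$, all definable, and their union is dense in $C$.

Let $x\in X$. Since $x\notin\Sigma$, the set $C\cap B(x,\varepsilon)$ is convex for small $\varepsilon$. It meets $E_A$, so its affine hull is $A$ and its relative interior lies in $E_A$. Consequently
$$C\text{ coincides with }X\text{ near every point of }X.\tag{4.8}$$
Thus $X$ is connected, locally convex, and relatively closed in the convex set $Q$.

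Join two points of $X$ by a polygonal path in $X$, and let $K\subset Q$ be the convex hull of this path. The component of $X\cap K$ containing the path is closed, connected and locally convex. By the Tietze–Nakajima theorem (see [1]), every such subset of $\mathbb R^n$ is convex. Hence $X$ is convex. The function $f$ is locally convex on $X$, so it is convex on $X$ and, by continuity, on $\operatorname{cl}X$. Take the sets $\operatorname{cl}X$ as the $C_i$.

Suppose that $\operatorname{cl}X'$ meets $\operatorname{ri}(\operatorname{cl}X)\subset X$. By (4.8), $X'$ meets $X$, and the two sets have the same affine hull $A$. They then lie in the same $Q$, so $X'=X$. Finally, if $C=\mathbb R^n$, then $A=\mathbb R^n$ and $X=Q$. □

**Corollary 4.8**

(i) *Assume (4.2),* (H) *and* (L). *For every $y$, each stationary point of $\varphi-\langle y,\cdot\rangle$ is a global minimizer of $f-\langle y,\cdot\rangle$ on one of the sets $C_1,\dots,C_k$. So there are at most $k$ stationary values.*

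(ii) *The indicator function of a nonempty real algebraic set satisfies* (L) *if and only if the set is a finite union of affine subspaces.*

*Proof* (i) The closed set $\bigcup_i\operatorname{gph}\partial(f+\delta_{C_i})$ contains $\operatorname{gph}\widehat\partial\varphi$, hence also $G$.

(ii) An algebraic set containing a convex set contains its affine hull. So Theorem 4.7 gives necessity. Conversely, write the set as a finite union of affine subspaces $A_i$, none contained in another. Then $G=\bigcup_i(A_i\times A_i^\perp)$, and $J(p)$ consists of the projections of $p$ onto the $A_i$. Thus Theorem 4.7(c) holds. □

### 4.4 Domains with Connected Interior

**Theorem 4.9** *Let $\varphi=f+\delta_C$ satisfy (4.2). Suppose that $f$ is locally Lipschitz and that $C$ is the closure of a connected open set. Then $\varphi$ is convex if and only if* (L) *holds.*

*Proof* Necessity is [3, Theorem 3.2]. Assume (L), and recall that $G^\infty=\operatorname{gph}N(\cdot;C)$. The set $\Omega=\operatorname{int}C$ is connected and dense in $C$. By Lemma 4.3, it does not meet $\Sigma$. It therefore suffices to prove that $\Omega$ is convex.

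We may assume that $n\ge2$. Since $\Omega$ is polygonally connected, we need only show that $[a,b]\cup[b,c]\subset\Omega$ implies $[a,c]\subset\Omega$. Suppose that this fails for some $a,b,c$. These points then span a nondegenerate triangle $T$.

*Step 1: a generic plane.* Take a $C^2$ Whitney stratification of $C$ compatible with $\operatorname{bd}C$. By Whitney's condition (a), $N(x;C)$ is orthogonal to the stratum through $x$.

Near a point of an $(n-1)$-dimensional stratum of $\operatorname{bd}C$, the set $C$ is one side of a $C^2$ hypersurface. There $z+w\notin C$ for all short nonzero $w\in N(z;C)$. By Lemma 4.3, such a point is not in $\Sigma$. So $\Sigma$ lies in strata of dimension at most $n-2$.

Let $Z$ be the union of three sets:

- the strata of dimension at most $n-3$;
- the sets $M\setminus M^\circ$, where $M$ is a stratum of dimension $n-2$ and $M^\circ$ is given by Lemma 4.4;
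- the set of $x$ with $\dim\big(N(x;C)\setminus\widehat N(x;C)\big)\ge2$.

Then $\dim Z\le n-3$ by (D2). For the third set, note that $\operatorname{gph}N(\cdot;C)\setminus\operatorname{gph}\widehat N(\cdot;C)$ has dimension at most $n-1$.

After a small translation of $T$, the sides $[a,b]$ and $[b,c]$ still lie in $\Omega$, and $\operatorname{ri}T$ contains a point outside $C$. By Sard's theorem, a further small translation makes the plane $\Pi$ of $T$ miss $Z$ and be transversal to all strata of dimension $n-2$. In particular, $\Sigma\cap\Pi$ is finite.

*Step 2: a re-entrant corner.* Let $\ell_0$ be the affine function on $\Pi$ with $\ell_0(a)=\ell_0(c)=0$ and $\ell_0(b)=1$. For affine $\ell$ near $\ell_0$, the maximizers of $\ell$ on the compact set $T\setminus\Omega$ form a compact subset of a line and lie in $\operatorname{ri}T$. Let $z_\ell$ be an extreme one.

Near $z_\ell$, the set $\Omega$ contains the open half-plane $\{\ell>\ell(z_\ell)\}$ and one open ray of its boundary line issuing from $z_\ell$. Since $z_\ell\notin\Omega$, this is impossible if $C$ is convex near $z_\ell$. So $z_\ell\in\Sigma\cap\Pi$.

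Some point $z$ therefore equals $z_\ell$ for two functions $\ell$ with independent linear parts. Put $\Pi_0=\Pi-z$. The two linear parts define a closed convex cone $\Gamma\subset\Pi_0$ such that
$$\Gamma\cap(-\Gamma)=\{0\},\qquad z+d\in\Omega\ \text{ for all small }d\in\Pi_0\setminus\Gamma.\tag{4.9}$$

The point $z$ lies in an $(n-2)$-dimensional stratum $M$. With $L=T_zM$ we have $\mathbb R^n=L\oplus\Pi_0$. A Fréchet normal to $C$ at $z$ vanishes on $L$, and by (4.9) also on $\Pi_0$. Thus $\widehat N(z;C)=\{0\}$. Since $z\notin Z$, the cone $N(z;C)$ is a finite union of rays.

*Step 3: boundary directions come in opposite pairs.* Let $\pi$ be the nearest-point projection onto $M$, defined near $z$. Let $D$ be the set of limits
$$\tau=\lim_j\frac{x_j-\pi(x_j)}{\|x_j-\pi(x_j)\|},\qquad x_j\in\operatorname{bd}C\setminus M,\quad x_j\to z.\tag{4.10}$$
These are unit vectors in the plane $L^\perp$. The set $D$ is nonempty, because a submanifold of codimension two cannot locally separate $\Omega$ from the complement of $C$. If moreover $w_j\in N(x_j;C)$ and $w_j\to\nu$, then $\nu\in N(z;C)\subset L^\perp$, and Whitney's condition (b) gives $\nu\perp\tau$.

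Let $\tau\in D$. Boundary points have nonzero limiting normals, so we obtain a unit vector $\nu\in N(z;C)$ orthogonal to $\tau$. For $t>0$, let $(x_t,w_t)\in G^\infty$ be a lift of $(z,\nu)$ over $z+\nu-t\tau$. Then $(x_t,w_t)\to(z,\nu)$ as $t\downarrow0$, and
$$\|x_t-z\|^2\le-t\langle x_t-z,\tau\rangle.$$
If $x_t=z$, then $\nu-t\tau\in N(z;C)$, which can happen for only finitely many $t$.

Since $M$ is $C^2$ and $\tau\perp L$, there is $\kappa$ with $|\langle\pi(x_t)-z,\tau\rangle|\le\kappa\|x_t-z\|^2$. For small $t$ it follows that
$$\langle x_t-\pi(x_t),\tau\rangle\le(\kappa-1/t)\|x_t-z\|^2<0.$$
So $x_t\notin M$, and $x_t\in\operatorname{bd}C$ because $w_t\ne0$. Along a sequence $t\downarrow0$, these points produce $\tau'\in D$ with $\tau'\perp\nu$ and $\langle\tau',\tau\rangle\le0$. As $\dim L^\perp=2$, we get $\tau'=-\tau$. Hence $D=-D$.

*Step 4: the contradiction.* Take $\tau\in D$ and $d\in\Pi_0$ with $\tau-d\in L$. By (4.9) and Step 3, we may assume that $d\notin\Gamma$. Since $z\in M^\circ$, there is a ball $V$ centered at $z$ that is seen by all points of $M\cap V$. Fix $s>0$ with $q=z+sd\in\Omega\cap V$.

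Let $x_j$ be as in (4.10), and put $r_j=\|x_j-\pi(x_j)\|$. As $\tau-d\in T_zM$, there are $m_j\in M$ with
$$m_j=\pi(x_j)+r_j(\tau-d)+o(r_j).$$
Then $x_j=m_j+r_jd+o(r_j)$. With $\theta_j=r_j/s$, this can be written as $x_j=(1-\theta_j)m_j+\theta_jq_j$, where $q_j\to q$.

For large $j$, the point $x_j$ thus lies in the open set $(1-\theta_j)m_j+\theta_j(\Omega\cap V)$. This set is contained in $C$ because $m_j$ sees $V$. This contradicts $x_j\in\operatorname{bd}C$. □

Theorem 4.9 contains [3, Theorem 4.9] on piecewise linear functions.

### 4.5 Examples

The function $-|x|$ is convex on each half-line but violates (P), so (P) cannot be omitted from Theorem 4.7(c). The function $-\sqrt{|x|}$ of [14, Example 3.7] satisfies (L), since it is locally convex off $0$ and has no subgradient at $0$. So Lipschitz continuity cannot be weakened to continuity in Theorem 4.9.

One might expect $\partial\varphi$ to be a union of subdifferentials of convex functions, as it is in [3, Example 3.4] and Corollary 4.8(ii). This fails even for a union of three convex cones.

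**Example 4.10** Let $\nu_1,\nu_2,\nu_3\in\mathbb R^2$ be unit vectors with sum zero. Put $H_j=\{x\mid\langle\nu_j,x\rangle\le0\}$, and let $P_j$ be the projection onto $H_j$. Let $C$ be the set of points lying in at least two of the $H_j$. It consists of three sectors of angle $\pi/3$.

Near a nonzero point of $\operatorname{bd}H_j$, the set $C$ coincides with $H_j$. Also $\widehat N(0;C)=\{0\}$. For $\varphi=\delta_C$ it follows that
$$J(p)=\{P_ip,\,P_jp\},$$
where $i,j$ are the indices of the two largest among the numbers $\langle\nu_l,p\rangle$. When the two smallest numbers tie, both corresponding projections equal $p$. So $J$ is continuous, and (L) holds by Theorem 4.7.

The set $C$ is connected but not convex. Thus, in Theorem 4.9, it is not enough that $C$ be connected and have dense interior.

For $p\ne0$ the two points of $J(p)$ are distinct, and $J(\nu_j)=\{0,\nu_j\}$. As $p$ moves along the unit circle from one $\nu_j$ to the next, the values $0$ and $p$ are exchanged. Three exchanges show that $J$ has no continuous selection. By Minty's theorem, $\operatorname{gph}\partial\varphi$ contains the graph of no maximal monotone operator.

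The next example shows that the finite decomposition requires both the limiting condition and continuity.

**Example 4.11** In $\mathbb R^2$ let $C=\{|x_1|\le\frac12\}$ and $S=\{x_2\ge x_1^2\}$. Off $S$, put $s=\sqrt{x_1^2-x_2}$ and $t=x_1-s$. Define
$$f(x)=\begin{cases}x_1^3+3(x_1^2-x_2)&\text{if }x\in S,\\ t^3-3t^2x_1+3tx_2&\text{if }x\notin S.\end{cases}$$
This function is semialgebraic and locally Lipschitz, and it is convex on $C\cap S$. Off $S$,
$$\nabla f=(-3t^2,3t),\qquad\nabla^2f=\frac3{2s}(-2t,1)^T(-2t,1).$$
On crossing the parabola upwards inside $C$, the derivative $\partial f/\partial x_2$ drops from $3x_1$ to $-3$. So $\varphi=f+\delta_C$ has no Fréchet subgradient on the parabola and is locally convex elsewhere. It satisfies (M), hence (F).

Suppose that $\varphi$ were the minimum of finitely many convex functions. One of them would agree with $f$ along two sequences in $\operatorname{int}C\setminus S$ tending to points $(u_1,u_1^2)$ and $(u_2,u_2^2)$ with $u_1<u_2$. At two such contact points $x,x'$ we would have
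$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle.$$
Letting $x'\to(u_1,u_1^2)$ and $x\to(u_2,u_2^2)$ gives $(u_1-u_2)^3\ge0$, which is false.

Now let $\psi=\varphi-1$ on $S$ and $\psi=\varphi$ off $S$. This function is l.s.c. and semialgebraic. Near each of its points, $\operatorname{gph}\partial\psi$ coincides with the subdifferential graph of a convex function. Indeed, subgradients at points of $S$ have second coordinate at most $-3$, while those approaching the parabola from below have second coordinate near $3x_1\ge-\frac32$. So $\psi$ satisfies (L). By the same argument as before, it is not a finite minimum of convex functions.

**Example 4.12** Definability is also needed. Let $\varphi$ be the Cantor function, extended by constants, and let $K$ be the Cantor set. At the right endpoint of each gap, $\widehat\partial\varphi=[0,\infty)$. Hence
$$\operatorname{gph}\partial\varphi=(\mathbb R\times\{0\})\cup(K\times[0,\infty)).$$
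This set is the union of $\mathbb R\times\{0\}$ and the graphs of $\partial\delta_{(-\infty,x]}$, $x\in K$. A union of positive sets is positive, so (L) holds. Yet $\varphi$ is convex on no open interval that meets $K$.

## 5 Characterizations of Strong Convexity

As in [3], a function $\varphi$ is *strongly convex with constant* $\sigma>0$ if $\widetilde\varphi=\varphi-\sigma\|\cdot\|^2$ is convex. Let $(\mathrm F_\sigma)$ and $(\mathrm L_\sigma)$ denote (F) and (L) with the right-hand side $0$ replaced by $2\sigma\|u\|^2$.

**Theorem 5.1** *Let $\sigma>0$.*

(i) *A proper l.s.c. definable function $\varphi$ satisfies $(\mathrm F_\sigma)$ if and only if, whenever $y\in\widehat\partial\varphi(x)$,*
$$\varphi(x')\ge\varphi(x)+\langle y,x'-x\rangle+\sigma\|x'-x\|^2\quad\text{for all }x'\text{ near }x.$$

(ii) *Assume (4.2),* (H) *and $(\mathrm L_\sigma)$. Then $C$ is a union of finitely many non-overlapping closed convex sets $C_1,\dots,C_k$, on each of which $f$ is strongly convex with constant $\sigma$. Every linear perturbation of $\varphi$ has at most $k$ stationary points.*

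(iii) *Under the assumptions of Theorem 4.9, $\varphi$ is strongly convex with constant $\sigma$ if and only if $(\mathrm L_\sigma)$ holds.*

*Proof* The linear isomorphism $(x,y)\mapsto(x,y-2\sigma x)$ maps the subdifferential graphs of $\varphi$ onto those of $\widetilde\varphi$. Therefore
$$\partial^2\widetilde\varphi(x,y-2\sigma x)(u)=\partial^2\varphi(x,y)(u)-2\sigma u,$$
and likewise for $\widehat\partial^2$; compare [3, Section 5]. So $(\mathrm F_\sigma)$ and $(\mathrm L_\sigma)$ are conditions (F) and (L) for $\widetilde\varphi$. Apply Theorems 3.3, 4.7 and 4.9 to $\widetilde\varphi$. The count in (ii) follows as in Corollary 4.8(i), since a strongly convex function has at most one minimizer on each $C_i$. □

## 6 Open Questions

Our arguments do not settle the following problems.

1. Hypothesis (H) is used only in Step 2 of Proposition 4.6. Without it, do (4.2) and (L) still imply that $\varphi$ is the minimum of finitely many convex functions?
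2. Does the same conclusion hold for discontinuous l.s.c. definable functions that satisfy (L) and have closed subdifferential graph? The graph for $\psi$ in Example 4.11 is not closed.
3. Can definability in Theorem 4.9 be replaced by the assumption that $\operatorname{gph}\partial\varphi$ has locally finite $n$-dimensional Hausdorff measure?
4. Can the number of pieces in Theorem 4.7 be bounded in terms of $n$ and the largest cardinality of the sets $(I+\lambda\partial\varphi)^{-1}(p)$?
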